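\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dv}{\operatorname{div}}

\title{Kernels for Which Residual Flows Contract the\\ Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows are generative models built from invertible Lipschitz residual blocks. For certain kernels with few features, a logarithmic number of blocks is known to shrink the maximum mean discrepancy (MMD) by any prescribed factor, however irregular the target is. We ask which kernels admit such a guarantee uniformly over all targets. For periodic kernels with a coarsely decreasing spectrum, we prove a dichotomy. Under an explicit decay condition, one block always removes a fixed fraction of the MMD, and $\Theta(\log\frac1\delta)$ blocks shrink it by a factor $\delta$. A single flow does this for all kernels that satisfy the condition with the same constants. If the condition fails, no depth guarantees any fixed fraction. Tensor-product kernels of finite smoothness also fail, and so a uniform guarantee holds for the periodic $\ell_2$ Laplace kernel but not for its $\ell_1$ counterpart.
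\end{abstract}

\section{Introduction}

A residual flow turns a source distribution $q$ into an approximation of a target $p$ by composing blocks $\Id+f$, where each $f$ is a contraction \citep{behrmann,chen}. \citet{kong} studied these models in the maximum mean discrepancy (MMD). They constructed a flow $F$ with $O(\log\frac1\delta)$ blocks such that
\begin{equation}\label{eq:goal}
\MMD_K(F\#q,p)^2\le\delta\cdot\MMD_K(q,p)^2 .
\end{equation}
This guarantee is unusual in approximation theory. The error is \emph{relative} to the initial one, and the depth depends on the target only through an upper bound on the initial MMD. The price is a strong assumption on the kernel $K$. The proof needs the gradients of the features to be linearly independent at every point of $\R^d$, so there can be at most $d$ features.

In this paper we treat the kernel as the unknown. For which $K$ can \eqref{eq:goal} be achieved at a depth that does not depend on the target?

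Bounds on the absolute error cannot answer this, because the hard targets include those that are already close to the source. For example, let $q$ be uniform on the unit cube, let $p$ be uniform on a grid of spacing $1/m$, and let $K$ be a periodic Gaussian kernel. The initial MMD is $e^{-\Theta(m^2)}$, so even a depth that is logarithmic in the absolute error would grow like $m^2$. To make relative progress, a flow must change the density by order one while disturbing its lowest Fourier coefficients by only $e^{-\Theta(m^2)}$. A general target poses this problem at different scales in different places.

We first show that \eqref{eq:goal} holds for every target with $O(\log\frac1\delta)$ blocks if $K$ is periodic and its spectrum decays faster than $|k|^{-d}$, by a power, \emph{between any two scales} (see \textbf{Theorem}~\ref{thm:upper}). We call such kernels regular. The flow does not depend on the kernel, only on the two constants in this condition. We then show that regularity is also necessary among kernels with a coarsely decreasing spectrum, and that there is no intermediate behavior. Either one block always gains a fixed fraction and the worst-case ratio decays exponentially with depth, or that ratio equals $1$ at every depth (see \textbf{Theorem}~\ref{thm:dichotomy}).

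Finally, we look outside this class (see \textbf{Theorem}~\ref{thm:outside}). For tensor-product kernels of finite smoothness, the ratio again equals $1$ at every depth. For a translation-invariant kernel on $\R^d$, it can tend to $0$ only if the spectral measure is purely atomic. This is why periodic kernels are the natural setting for the question.

\section{Related Work}

The closest work is \citet{kong}, from which we take the model and the criterion \eqref{eq:goal}. Other positive results concern absolute error. \citet{baptista} convert approximation rates for transport maps into rates in MMD and other divergences. \citet{iske} show that bi-Lipschitz images of a Gaussian are $L^1$-dense among densities, with Lipschitz constants that depend on the target and the accuracy. Negative results for bi-Lipschitz flows appear in \citet{cornish} and \citet{verine}. Like them, we use the limited distortion of such maps in our lower bounds. We know of no earlier work that asks which kernels allow a uniform relative guarantee.

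The blocks of \citet{kong} are Euler steps of the MMD gradient flow \citep{arbel}. On the torus, \citet{chizat} prove exponential convergence of this flow for the Coulomb discrepancy $\dot H^{-1}$ and densities bounded above and below. For $\dot H^{-s}$ with $s>1$ they prove local polynomial rates, which depend on Sobolev regularity and are tight for the uniform target. For energy kernels, \citet{rosenzweig} show that distant mass and high frequencies obstruct global Polyak--\L ojasiewicz inequalities. Our blocks do not follow the gradient, and our results concern expressiveness rather than training. They give a geometric rate for arbitrarily smooth regular kernels and arbitrarily singular targets.

Our construction draws on several classical tools. The approximation step is a stopping-time decomposition in the manner of \citet{cz}, controlled by the maximal function of \citet{peetre} and a temperate weight in the sense of \citet{hormander}. A different decomposition with cancellation at many frequencies is due to \citet{nazarov}. The transport step combines the two methods of \citet{moser} with coordinatewise rearrangement \citep{knothe}. Bounds on the density would not suffice here, since a density bounded above and below need not be the Jacobian of a bi-Lipschitz map \citep{burago,mcmullen}. Factorization into near-identity maps was studied by \citet{bartlett}. Ours uses the resolvents of \citet{minty}.

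\section{Preliminaries}

Write $\hat\mu(\xi)=\int e^{-2\pi i\xi\cdot x}d\mu(x)$ and $\T=\R^d/\Z^d$. The \emph{wrapping} $\bar p$ of a distribution $p$ on $\R^d$ is its image in $\T$. We identify functions and measures on $\T$ with periodic ones on $\R^d$. Balls $B(x,u)$ and convolutions are always taken in $\R^d$.

\begin{definition}[MMD, \citealp{gretton}]
For a positive semidefinite kernel $K$, let
\[\MMD_K(q,p)^2=\iint K(x,y)\,d(p-q)(x)\,d(p-q)(y).\]
A \emph{periodic kernel} is a nonconstant kernel $K(x,y)=\sum_{k\in\Z^d}a_ke^{2\pi ik\cdot(x-y)}$ with $a_k=a_{-k}\ge0$ and $\sum a_k<\infty$. For such a kernel,
\[\MMD_K(q,p)^2=\|\bar p-\bar q\|_K^2,\qquad \|\mu\|_K^2:=\sum_{k\ne0}a_k|\hat\mu(k)|^2 .\]
\end{definition}

If every $a_k$ is positive, the MMD is a metric on distributions on $\T$.

\begin{definition}[Residual flows, \citealp{kong}]
A \emph{block} is a map $\Id+f$ on $\R^d$, where $f$ is any $\frac12$-Lipschitz map. The class $\F_N$ consists of all compositions of $N$ blocks.
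\end{definition}

The identity is a block, so the classes $\F_N$ increase with $N$. Blocks are not required to be periodic.

We fix a source $q$ whose density is at most a constant times $(1+|x|)^{-d-1}$ and whose wrapping $\bar q$ has a smooth positive density. Nondegenerate Gaussians and the uniform distribution on $[0,1]^d$ are examples. Targets are arbitrary Borel probability measures on $\R^d$.

\begin{problem}
Let
\[
\delta_N(K)=\sup_{p:\ \MMD_K(q,p)>0}\ \inf_{F\in\F_N}\frac{\MMD_K(F\#q,p)^2}{\MMD_K(q,p)^2}\ \in[0,1]
\]
be the ratio that $N$ blocks can guarantee. For which kernels does $\delta_N(K)$ tend to $0$, and how fast?
\end{problem}

The answer is stated in terms of the following conditions.

\begin{definition}[Regular kernels]
Let $s>d/2$ and $A\ge1$. A periodic kernel is \emph{$(s,A)$-regular} if
\begin{equation}\label{eq:regular}
a_{k'}\le A\left(\frac{|k|}{|k'|}\right)^{2s}a_k\qquad\text{whenever }k\ne0\text{ and }|k'|\ge A|k|.
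\end{equation}
It is \emph{regular} if this holds for some such $s$ and $A$. It is \emph{coarsely decreasing} if \eqref{eq:regular} holds with $s=0$ and some $A\ge1$.
\end{definition}

A kernel is coarsely decreasing whenever $a_k$ is a nonincreasing function of some norm of $k$. The periodic Gaussian kernel, $a_k=e^{-\ell^2|k|^2}$, and the periodic Mat\'ern kernels, $a_k=(1+\ell^2|k|^2)^{-s'}$ with $s'\ge s$, are $(s,A)$-regular with $A=(1+(1+s)\ell^{-2})^s$. Every periodic kernel with finitely many nonzero $a_k$ is regular.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $s$ and $q$. They may change from line to line.

\section{A Uniform Bound for Regular Kernels}\label{sec:upper}

In this section we build one flow that achieves \eqref{eq:goal} for all $(s,A)$-regular kernels. The plan is to replace the target by a smooth surrogate $\nu$, and then to transport $\bar q$ to $\nu$ \emph{exactly}. Exactness keeps the nonlinearity of the flow from creating errors at low frequencies.

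Fix $s>d/2$ and put $\mu=\bar p-\bar q$. We assume $\mu\ne0$, since otherwise the identity achieves \eqref{eq:goal}. Let $W=\nabla\Delta^{-1}\mu$ on $\T$, so that $\dv W=\mu$. For $R\in(0,\infty]$, define the truncated Sobolev norm
\[\|\mu\|_{s,R}^2=\sum_{0<|k|\le R}|k|^{-2s}|\hat\mu(k)|^2 .\]
The resolution of the surrogate has to vary in space. It is described by a function of the following kind.

\begin{definition}[Scale functions]
A \emph{scale function} is a periodic function $r:\R^d\to(0,\infty)$ such that
\begin{equation}\label{eq:scale}
r(x)\ge\frac{r(y)}{1+|x-y|/r(y)}\qquad\text{for all }x,y.
\end{equation}
\end{definition}

The right side is at least $r(y)-|x-y|$, so $r$ is $1$-Lipschitz. Our first lemma finds a scale above which $p$ looks like $q$, and charges the size of this scale to the initial discrepancy.

\begin{lemma}\label{lem:scale}
For each $\gamma\in(0,1]$ there is a scale function $r\le1/\gamma$ with the following properties.
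\begin{enumerate}
\item[(a)] $|\mu|(B(x,u))\le Cu^d$ for all $x$ and all $u\ge r(x)$.
\item[(b)] If $d\ge2$, then $\int_{B(x,r(x))}|W|\le C\gamma\,r(x)^{d+1}$ for all $x$.
\item[(c)] $\int_{\T\cap\{r>1/(\gamma R)\}}r^{2s}\le C\gamma^{-4s}\|\mu\|_{s,R}^2$ for all $R$.
\end{enumerate}
\end{lemma}

We then smooth the target slightly below the scale $r$, and put back the low frequencies that smoothing has disturbed.

\begin{lemma}\label{lem:surrogate}
There is $\theta_0=\theta_0(d,s,q)\in(0,\frac12]$ such that, for each $\theta\in(0,\theta_0]$, there are a scale function $r$ and a smooth probability density $\nu$ on $\T$ with the following properties.
\begin{enumerate}
\item[(a)] Both $\rho=\bar q$ and $\rho=\nu$ satisfy $2\theta^2\le\rho\le\theta^{-C}$ and $|\nabla\rho|\le\theta^{-C}/r$.
\item[(b)] If $d\ge2$, then $\nu-\bar q=\dv V$ for a periodic field $V$ with $\int_{B(x,r(x)/2)}|V|\le\theta^3r(x)^{d+1}$ for all $x$.
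\item[(c)] $\bar p-\nu=\theta\mu+(1-\theta)\zeta$, where $\|\zeta\|_{s,R}\le\theta\|\mu\|_{s,\theta R}$ for all $R\in(0,\infty]$.
\end{enumerate}
\end{lemma}

Part (c) is what frees the construction from the kernel. The error $\zeta$ below any frequency is controlled by the initial discrepancy at much lower frequencies, and a regular kernel gives these enough weight.

The function $r$ may range over arbitrarily many scales, so we cannot afford to transport one scale at a time. We handle all scales together with at most $2d$ maps, each of which moves a single coordinate. Such maps need few blocks.

\begin{lemma}\label{lem:factor}
Let $L\ge2$ and $T(x)=x+u(x)\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector and $u\in C^1(\R^d)$ satisfies $|\nabla u|\le L$ and $1+\partial_iu\ge1/L$. Then $T\in\F_N$ with $N\le C\log L$, for an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:transport}
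If $\theta_0(d,s,q)$ is small enough, the density $\nu$ of \textbf{Lemma}~\ref{lem:surrogate} is the wrapping of $F\#q$ for some $F\in\F_N$ with $N\le C\log\frac1\theta$. Moreover, there is $h\in(0,1]$, depending only on $d,s,q,\theta$, such that $(1-h)\bar q+h\nu$ is the wrapping of $F_1\#q$ for a single block $F_1$.
\end{lemma}

Together, these lemmas give the upper bound.

\begin{theorem}\label{thm:upper}
Let $s>d/2$, $A\ge1$ and $\delta\in(0,1)$. For every target $p$ there is a flow $F\in\F_N$ with
\[N\le C(d,s,q)\log\frac{2A}{\delta}\]
that achieves \eqref{eq:goal} simultaneously for all $(s,A)$-regular kernels $K$.
\end{theorem}

Section~\ref{app:upper} contains the proof, which writes $\|\cdot\|_K^2$ as an integral over level sets and applies \textbf{Lemma}~\ref{lem:surrogate}(c) at each level. As an example, fix $\ell_0\le1$. One flow with $O(\log\frac{2}{\ell_0\delta})$ blocks then achieves \eqref{eq:goal} for all periodic Gaussian kernels and all periodic Mat\'ern kernels with $s'\ge s$, at all bandwidths $\ell\ge\ell_0$.

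\section{A Dichotomy from Matching Lower Bounds}\label{sec:lower}

In this section we show that regularity is the right condition. A flow of fixed depth produces a bounded density, so only boundedly many of its Fourier coefficients can be large. It therefore makes little progress if the initial MMD is spread over many frequencies.

\begin{lemma}\label{lem:lower}
Let $K$ be a periodic kernel and $\sigma$ a distribution on $\T$. Put
\[S=\sum_{k\ne0}a_k|\hat\sigma(k)|^2,\qquad a^*=\sup\{a_k:k\ne0,\ \hat\sigma(k)\ne0\}.\]
If $S>0$, then
\[\sqrt{\delta_N(K)}\ge1-C(d,q)\,3^{dN}\sqrt{a^*/S}.\]
In addition, $\delta_N(K)\ge c(K,q)\,3^{-4dN}$ for all $N$.
\end{lemma}

The second bound shows that the term $\log\frac1\delta$ in \textbf{Theorem}~\ref{thm:upper} is needed. So is the term $\log A$. Indeed, for $A\ge2$ the kernel with $a_k=\mathbf 1\{|k|<A\}$ is $(s,A)$-regular, and a point mass $\sigma$ has $S/a^*\ge cA^d$. Hence $\delta_N\le\frac12$ forces $N\ge c\log A-C$.

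Applying the lemma to grids gives our main result.

\begin{theorem}\label{thm:dichotomy}
Let $K$ be a coarsely decreasing periodic kernel.
\begin{enumerate}
\item[(a)] If $K$ is regular, there are $c_1,c_2>0$, depending on $K$ and $q$, such that
\[e^{-c_1N}\le\delta_N(K)\le e^{-c_2N}\qquad\text{for all }N\ge1.\]
In particular, one block removes a fixed fraction of the MMD from $q$ to every target.
\item[(b)] If $K$ is not regular, then $\delta_N(K)=1$ for all $N$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{app:dichotomy}. Smoothness does not decide which case occurs. If $a_k=e^{-(j+1)!}$ for $j!\le|k|<(j+1)!$ and $j\ge1$, then $K$ is real analytic and its MMD is a metric on distributions on $\T$, yet $K$ falls under (b).

The last theorem treats two familiar families outside the scope of the dichotomy.

\begin{theorem}\label{thm:outside}
\leavevmode
\begin{enumerate}
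\item[(a)] Let $d\ge2$ and $b>1$. If $K$ is periodic and $a_k$ is within constant factors of $\prod_i(1+|k_i|)^{-b}$, then $\delta_N(K)=1$ for all $N$.
\item[(b)] Let $K(x,y)=\int e^{2\pi i\xi\cdot(x-y)}d\Lambda(\xi)$ for a finite symmetric positive measure $\Lambda$ whose atomless part has mass $m>0$. Then $\delta_N(K)\ge m/(128\,\Lambda(\R^d))$ for all $N$.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{app:outside}, uses Riesz products for (a) and two distant atoms for (b). For $d\ge2$, the periodization of $e^{-\|x-y\|_1}$ falls under (a), so no depth guarantees it any fixed gain. The periodization of $e^{-\|x-y\|_2}$ is a Mat\'ern kernel, so its ratio decays exponentially.

\section{Conclusions}

Whether residual flows shrink the MMD by a factor that is uniform over targets is a property of the kernel. Among coarsely decreasing periodic kernels, it is equivalent to the decay condition \eqref{eq:regular}. When the condition holds, the optimal depth is $\Theta(\log\frac1\delta)$ and the flow depends on the kernel only through $s$ and $A$. When it fails, the worst-case ratio is $1$ at every depth.

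Several questions remain. We have not classified strongly anisotropic spectra, or atomic spectra that do not lie in a lattice. We have not identified the base of the exponential in \textbf{Theorem}~\ref{thm:dichotomy} or its dependence on the dimension. Finally, our blocks are arbitrary $\frac12$-Lipschitz maps, as in \citet{kong}, and we give no bound on the width of networks that would implement them.

\newpage
\appendix
\section{Omitted Proofs}

For a function $g$ on $\R^d$, write $g_u(x)=u^{-d}g(x/u)$. We fix three real radial Schwartz functions:
\begin{itemize}
\item a probability density $\kappa$ with $\hat\kappa(\xi)=0$ for $|\xi|\ge1$;
\item a probability density $\beta$ supported in the unit ball;
\item a function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi(\xi)=1$ for $|\xi|\le1$.
\end{itemize}
For $g\in\{\kappa,\beta\}$, define the integrable vector field
\[\Gamma^g(x)=\frac{x}{|S^{d-1}|\,|x|^d}\int_{|y|>|x|}g(y)\,dy.\]
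It is radial, and its divergence is the unit mass at $0$ minus $g$. Hence $\widehat{\Gamma^g}(\xi)=\xi(1-\hat g(\xi))/(2\pi i|\xi|^2)$. Comparing Fourier coefficients gives, for every signed measure $\mu'$ on $\T$,
\begin{equation}\label{eq:flux}
\dv(u\,\Gamma^\beta_u*\mu')=\mu'-\beta_u*\mu',\qquad W=\kappa_u*W+u\,\Gamma^\kappa_u*\mu .
\end{equation}
In particular $W\in L^1(\T)$. The field $\Gamma^\beta$ is supported in the unit ball. In the first two proofs, $t$ ranges over the dyadic numbers $2^j$, $j\in\Z$.

\subsection{Proof of \textbf{Lemma} \ref{lem:scale}}
\begin{proof}
For $u>0$, let $G^u=(\kappa_u*\mu,\ u^{-1}\kappa_u*W)$ if $d\ge2$, and $G^u=\kappa_u*\mu$ if $d=1$. This is a trigonometric polynomial with frequencies $0<|k|<1/u$. Call a pair $(t,y)$ \emph{bad} if $|G^{\gamma t}(y)|>1$. Every bad pair has $t<1/\gamma$. If bad pairs exist, set
\[r(x)=\sup_{(t,y)\text{ bad}}\ \frac{t}{1+|x-y|/t}.\]
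This function is positive, periodic and at most $1/\gamma$. Each function $g$ in the supremum satisfies $g\le t$, and so
\[\frac1{g(x)}\le\frac1{g(x')}+\frac{|x-x'|}{t^2}\le\frac1{g(x')}+\frac{|x-x'|}{g(x')^2}.\]
Thus $g$ obeys \eqref{eq:scale}. The right side of \eqref{eq:scale} is continuous and increasing in $r(y)$, so the supremum obeys it too.

If no pair is bad, let $r$ be a constant $r_0\le1$ with $r_0^s\le\|\mu\|_{s,1/r_0}$. Such a constant exists because $\mu\ne0$. In both cases, $(t,y)$ is not bad when $t>r(y)$.

\emph{Part (a).} Let $u\ge r(x)$ and choose $t\in(3u,6u]$. On $B(x,2u)$ we have $r\le3u<t$, and hence $|G^{\gamma t}|\le1$. So $\kappa_{\gamma t}*\bar p\le1+\max\bar q$ on this ball. Integrating over the ball gives
\[\bar p(B(x,u))\int_{|z|<1/6}\kappa(z)\,dz\le Cu^d .\]
The integral is positive because $\kappa$ is analytic. Since $|\mu|\le\bar p+\bar q$, part (a) follows.

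\emph{Part (b).} Take $u=r(x)$ and $t$ as above. Then $|\kappa_{\gamma t}*W|\le\gamma t\le6\gamma u$ on $B(x,u)$. By part (a),
\[\int_{B(x,u)}|\Gamma^\kappa_{\gamma t}*\mu|\le\int|\Gamma^\kappa(z)|\ |\mu|\big(B(x,u+\gamma t|z|)\big)\,dz\le Cu^d .\]
The second identity in \eqref{eq:flux} now gives (b).

\emph{Part (c).} If no pair is bad, the domain of integration is empty unless $R>1/r_0$, and then (c) follows from the choice of $r_0$.

Otherwise, suppose $r(x)>1/(\gamma R)$. Only pairs with $u:=\gamma t>1/R$ then matter in the supremum. Bad pairs have $|G^u(y)|>1$, and $1+|x-y|/t\ge\gamma(1+|x-y|/u)$. Therefore
\begin{equation}\label{eq:peetre}
r(x)^{2s}\le\gamma^{-4s}\sum_{u=\gamma t>1/R}u^{2s}\sup_y\frac{|G^u(y)|^2}{(1+|x-y|/u)^{2s}} .
\end{equation}
Since $G^u=\varphi_u*G^u$, Cauchy--Schwarz gives
\[|G^u(y)|^2\le Cu^{-d}\int(1+|y-z|/u)^{-2s}|G^u(z)|^2dz.\]
So the supremum in \eqref{eq:peetre} is at most $Cu^{-d}\int(1+|x-z|/u)^{-2s}|G^u(z)|^2dz$. As $2s>d$, its integral over $x\in\T$ is at most
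\[C\|G^u\|_{L^2(\T)}^2\le C\sum_{0<|k|<1/u}\big(1+\mathbf 1_{d\ge2}\,(u|k|)^{-2}\big)|\hat\mu(k)|^2 .\]
Only frequencies $|k|<R$ occur. For each of them, multiply by $u^{2s}$ and sum the geometric series over $u<1/|k|$. The result is at most $C|k|^{-2s}|\hat\mu(k)|^2$, because $s>1$ when $d\ge2$. This proves (c).
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:surrogate}}
\begin{proof}
Put $\gamma=\theta^4$, $\lambda=\theta^5/4$ and $\epsilon=\theta^M$, where $M=M(d,s)\ge2$ is sufficiently large. Let $r$ be given by \textbf{Lemma}~\ref{lem:scale}.

\emph{Step 1: construction.} Define
\[\chi^t=\big(1-|\log_2(r/t)|\big)_+,\qquad\mu^t=\chi^t\mu,\qquad\Omega^t=\{t/4\le r\le4t\}.\]
The functions $\chi^t$ sum to $1$, and only finitely many are nonzero. Each is $C/t$-Lipschitz and supported in $\{t/2\le r\le2t\}$. The $t/4$-neighborhood of that set lies in $\Omega^t$, and each point belongs to at most five of the sets $\Omega^t$.

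If $B(x,t)$ contains a point $y$ of the support of $\chi^t$, then $B(x,t)\subset B(y,2t)$ and $2t\ge r(y)$. So \textbf{Lemma}~\ref{lem:scale}(a) gives the first of the bounds
\begin{equation}\label{eq:mass}
|\mu^t|(B(x,t))\le Ct^d\quad\text{for all }x,\qquad\quad|\mu^t|(\T)\le C\,|\Omega^t\cap\T| .
\end{equation}
The second follows from the first by integrating $|\mu^t|(B(x,t/4))$ over $x\in\T$.

Now set
\[E^t=\epsilon t\,\Gamma^\beta_{\epsilon t}*\mu^t,\qquad H^t=\varphi_{\lambda t}*E^t,\qquad\zeta^t=\dv(E^t-H^t),\]
and let $E$, $H$ and $\zeta$ be their sums over $t$. By \eqref{eq:flux},
\begin{equation}\label{eq:nu}
\nu:=\bar q+(1-\theta)(\mu-\zeta)=\bar q+(1-\theta)\Big(\sum_t\beta_{\epsilon t}*\mu^t+\dv H\Big).
\end{equation}
Thus $\nu$ is smooth, has integral $1$, and satisfies $\bar p-\nu=\theta\mu+(1-\theta)\zeta$.

\emph{Step 2: the correction $H$ is small.} The field $E^t$ is supported in $\Omega^t$, and \eqref{eq:mass} gives
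\begin{equation}\label{eq:E}
\int_{B(x,t)}|E^t|\le C\epsilon t^{d+1}\qquad\text{for all }x.
\end{equation}
By \eqref{eq:scale} and the Lipschitz property, both $r(y)/r(x)$ and $r(x)/r(y)$ are at most $1+|x-y|/r(y)$. For $y\in\Omega^t$, this gives
\[(1+|x-y|/t)^{-1}\le C\min\{t/r(x),\ r(x)/t\}.\]
For $j=0,1,2$ we also have $|\nabla^j\varphi_{\lambda t}(z)|\le C\lambda^{-d-2}t^{-d-j}(1+|z|/t)^{-d-3}$. Use the previous display for two powers of $1+|z|/t$, and \eqref{eq:E} for the other $d+1$. This yields
\[|\nabla^jH^t(x)|\le C\epsilon\lambda^{-d-2}t^{1-j}\min\{t/r(x),\ r(x)/t\}^2.\]
Summing over $t$,
\begin{equation}\label{eq:H}
|\nabla^jH|\le C\epsilon\lambda^{-d-2}r^{1-j},\qquad j=0,1,2 .
\end{equation}

\emph{Step 3: parts (a) and (b).} At a point $x$, only those $t$ with $x\in\Omega^t$ contribute to the sum in \eqref{eq:nu}. For these $t$, the bound \eqref{eq:mass} gives $|\nabla^j\beta_{\epsilon t}*\mu^t(x)|\le C\epsilon^{-d-1}r(x)^{-j}$ for $j=0,1$. Also $|\nabla\bar q|\le C/(\gamma r)$. With \eqref{eq:H}, this proves the upper bounds in (a).

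For the lower bound, note that $\mu^t\ge-\chi^t\bar q$ and that $\chi^t\bar q$ is $C(1+1/t)$-Lipschitz. Hence
\[\beta_{\epsilon t}*\mu^t\ge-\chi^t\bar q-C\epsilon(1+t).\]
At most five values of $t$ contribute at $x$, and they are at most $4/\gamma$. Therefore
\[\nu\ge\theta\bar q-C\epsilon\gamma^{-1}-C\epsilon\lambda^{-d-2}\ge2\theta^2\]
when $M$ is large and $\theta_0$ is small. For small $\theta_0$ we also have $\bar q\ge2\theta^2$.

For (b), take $V=(1-\theta)(W-E+H)$. On $B(x,r(x)/2)$ the function $r$ is comparable to $r(x)$. So this ball meets boundedly many $\Omega^t$, all with $t$ comparable to $r(x)$. By \textbf{Lemma}~\ref{lem:scale}(b), \eqref{eq:E} and \eqref{eq:H},
\[\int_{B(x,r(x)/2)}|V|\le C(\gamma+\epsilon\lambda^{-d-2})\,r(x)^{d+1}\le\theta^3r(x)^{d+1}.\]

\emph{Step 4: part (c).} We have
\[\widehat{\zeta^t}(k)=\big(1-\hat\varphi(\lambda tk)\big)\big(1-\hat\beta(\epsilon tk)\big)\widehat{\mu^t}(k),\]
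which vanishes unless $\lambda t|k|>1$. Let $\alpha=\min\{1,(2s-d)/4\}$ and $s_1=s-3\alpha/2$, so that $s_1>d/2$. Then $|1-\hat\beta(\xi)|\le C|\xi|^\alpha$ and $\sum_{t>1/|k|}(t|k|)^{-\alpha}\le C$. By Cauchy--Schwarz,
\[|\hat\zeta(k)|^2\le C\epsilon^{2\alpha}\sum_{t>1/(\lambda|k|)}(t|k|)^{3\alpha}|\widehat{\mu^t}(k)|^2 .\]
It follows that
\[\|\zeta\|_{s,R}^2\le C\epsilon^{2\alpha}\sum_{t>1/(\lambda R)}t^{2s}\sum_k(1+t^2|k|^2)^{-s_1}|\widehat{\mu^t}(k)|^2 .\]
Let $\mathcal B$ be the inverse Fourier transform of $(1+|\xi|^2)^{-s_1}$. This symbol and all its derivatives are integrable, so $|\mathcal B(z)|\le C(1+|z|)^{-d-1}$. The inner sum equals $\int_\T(\mathcal B_t*\mu^t)\,d\mu^t$. By \eqref{eq:mass} we have $|\mathcal B_t*\mu^t|\le C$, and so the inner sum is at most $C|\Omega^t\cap\T|$.

If $t>1/(\lambda R)$, then $r>1/(4\lambda R)=1/(\gamma\theta R)$ on $\Omega^t$. By bounded overlap and \textbf{Lemma}~\ref{lem:scale}(c),
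\[\|\zeta\|_{s,R}^2\le C\epsilon^{2\alpha}\int_{\T\cap\{r>1/(\gamma\theta R)\}}r^{2s}\le C\epsilon^{2\alpha}\gamma^{-4s}\|\mu\|_{s,\theta R}^2 .\]
The prefactor is at most $\theta^2$ when $M$ is large and $\theta_0$ is small. The case $R=\infty$ follows by monotone convergence.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:factor}}
\begin{proof}
Let $n=\lceil\log_2(2L^2)\rceil$, and let $D$ multiply the $i$th coordinate by $2^{-n}$. Then $D\in\F_n$ and $D^{-1}\in\F_{2n}$. So it is enough to factor $S=D\circ T\circ D^{-1}$.

The Jacobian of $S$ is a diagonal matrix with entries in $[1/L,1+L]$, plus a matrix of norm at most $2^{-n}L\le1/(2L)$. Hence $S$ is $2L$-Lipschitz and
\[\langle Sx-Sy,x-y\rangle\ge|x-y|^2/(2L).\]
For real $t>0$, the map $S_t=\Id+tS$ is Lipschitz and strongly monotone, and is therefore a bijection. It satisfies
\[|S_tx-S_ty|\ge t|Sx-Sy|,\qquad|S_tx-S_ty|\ge\Big(1+\frac t{2L}\Big)|x-y| .\]
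By the first inequality, $S_{t'}\circ S_t^{-1}=\Id+(t'-t)\,S\circ S_t^{-1}$ is a block whenever $t\le t'\le3t/2$. The map $S_{1/(4L)}$ is itself a block. So $S_{4L}$ is a composition of $O(\log L)$ blocks.

By the second inequality, $S_{4L}^{-1}$ is $\frac13$-Lipschitz, so $\Id-S_{4L}^{-1}$ is a block. Finally,
\[S=\frac1{4L}\,(\Id-S_{4L}^{-1})\circ S_{4L},\]
and multiplication by $1/(4L)$ takes $O(\log L)$ further blocks.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:transport}}
\begin{proof}
\emph{Step 1: moving one coordinate.} Let $\rho,\rho'$ be positive $C^1$ densities on $\T$ with $\rho'-\rho=\partial_iU$ for a periodic $C^1$ function $U$. Define a periodic $C^1$ function $u$ by
\[\int_0^{u(x)}\rho'(x+v\mathbf e_i)\,dv=-U(x),\]
and put $T=\Id+u\,\mathbf e_i$. Differentiating gives
\begin{equation}\label{eq:du}
\rho'(Tx)\nabla u(x)=-\nabla U(x)-\int_0^{u(x)}\nabla\rho'(x+v\mathbf e_i)\,dv .
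\end{equation}
The $i$th component of this identity is
\begin{equation}\label{eq:jac}
1+\partial_iu(x)=\rho(x)/\rho'(Tx).
\end{equation}
So $T$ is an increasing bijection on each line parallel to $\mathbf e_i$, and \eqref{eq:jac} is its Jacobian determinant. Thus $T$ induces a diffeomorphism of $\T$ that pushes $\rho$ to $\rho'$.

\emph{Step 2: the case $d=1$.} Let $U(x)=\int_0^x(\nu-\bar q)$, so that $|U|\le2$. Apply Step 1 to $\bar q$ and $\nu$. By \eqref{eq:jac} and \textbf{Lemma}~\ref{lem:surrogate}(a), \textbf{Lemma}~\ref{lem:factor} applies with $L=\theta^{-C}$. This gives $F$.

Next apply Step 1 to $\bar q$ and $\rho'=(1-h)\bar q+h\nu$, with $hU$ in place of $U$. Then $|u|\le h\theta^{-2}$. Since $\bar q$ is Lipschitz, $|\rho'(Tx)-\bar q(x)|\le h\theta^{-C}$. By \eqref{eq:jac}, $|u'|\le h\theta^{-C}$, which is at most $\frac12$ for a suitable $h$. This gives $F_1$. From now on let $d\ge2$.

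\emph{Step 3: local pieces of equal mass.} Let $c_0=1/(100\sqrt d)$. Fix a smooth probability density $b$ on $\R$, supported in $[-c_0,c_0]$, with $b(0)>0$. For $z\in\R^d$, put
\[\omega_z(x)=\prod_{i=1}^db_{r(z)}(x_i-z_i),\qquad Q_z=z+[-3c_0r(z),3c_0r(z)]^d .\]
If $x\in Q_z$, then $|r(x)-r(z)|\le0.03\,r(z)$. Consequently,
\begin{equation}\label{eq:overlap}
\int\mathbf 1\{x\in Q_z\}\,r(z)^{-d}\,dz\le C\qquad\text{for all }x.
\end{equation}
The function $Z(x)=\int\omega_z(x)\,dz$ is smooth and periodic. It satisfies $Z\ge c$ and $|\nabla^jZ|\le Cr^{-j}$ for $j=0,1$. So the functions $\psi_z=\omega_z/Z$ satisfy $\int\psi_z\,dz=1$ and $|\nabla^j\psi_z|\le Cr(z)^{-d-j}$ for $j=0,1$.

With $V$ from \textbf{Lemma}~\ref{lem:surrogate}(b), define
\[g_z(x)=\int\omega_y(x)\,\nabla\psi_z(y)\cdot V(y)\,dy .\]
This function is smooth and supported in $Q_z$. It satisfies $|\nabla^jg_z|\le C\theta^3r(z)^{-d-j}$ for $j=0,1$. Moreover,
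\[\int g_z(x)\,dz=0,\qquad\int g_z(x)\,dx=\int\nabla\psi_z\cdot V=-\int\psi_z\,(\nu-\bar q).\]
Therefore the two functions
\[f_z^0=\psi_z(\bar q-2\theta^2),\qquad f_z^1=\psi_z(\nu-2\theta^2)+g_z\]
have the same integral, and
\[\bar q=2\theta^2+\int f_z^0\,dz,\qquad\nu=2\theta^2+\int f_z^1\,dz .\]
Each $f\in\{f_z^0,f_z^1\}$ is supported in $Q_z$ and satisfies
\begin{equation}\label{eq:piece}
f\ge-C\theta^3r(z)^{-d},\qquad|\nabla^jf|\le\theta^{-C}r(z)^{-d-j}\quad(j=0,1).
\end{equation}

\emph{Step 4: a chain of $2d$ moves.} For $0\le i\le d$, define
\[\Pi_{z,i}f(x)=\prod_{l\le i}b_{r(z)}(x_l-z_l)\int f(y_1,\dots,y_i,x_{i+1},\dots,x_d)\,dy_1\cdots dy_i .\]
Thus $\Pi_{z,0}f=f$ and $\Pi_{z,d}f=(\int f)\,\omega_z$. These operators are positive and preserve support in $Q_z$. They also preserve \eqref{eq:piece}, up to the values of the constants.

The difference $\Pi_{z,i}f-\Pi_{z,i-1}f$ integrates to zero on every line parallel to $\mathbf e_i$. Its primitive in $x_i$ is therefore supported in $Q_z$. This primitive is bounded by $\theta^{-C}r(z)^{1-d}$, and its gradient by $\theta^{-C}r(z)^{-d}$.

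For $n\in\{0,1\}$, let
\[\rho^{n,i}=2\theta^2+\int\Pi_{z,i}f_z^n\,dz .\]
The construction commutes with integer translations, so these functions are periodic. Since $f_z^0$ and $f_z^1$ have equal integrals, $\rho^{0,d}=\rho^{1,d}$. We obtain a chain
\[\bar q=\rho^{0,0},\ \rho^{0,1},\ \dots,\ \rho^{0,d}=\rho^{1,d},\ \dots,\ \rho^{1,1},\ \rho^{1,0}=\nu .\]
By \eqref{eq:overlap} and \eqref{eq:piece}, every member $\rho$ is at least $2\theta^2-C\theta^3$. So for small $\theta_0$,
\begin{equation}\label{eq:chain}
\theta^2\le\rho\le\theta^{-C},\qquad|\nabla\rho|\le\theta^{-C}/r .
\end{equation}
Integrating the primitives over $z$ shows that consecutive members differ by $\partial_iU$ for some $i$ and some periodic $C^1$ function $U$ with
\begin{equation}\label{eq:U}
|U|\le\theta^{-C}r,\qquad|\nabla U|\le\theta^{-C}.
\end{equation}
In particular, all members are probability densities on $\T$.

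\emph{Step 5: the flow $F$.} Apply Step 1 to a consecutive pair. By \eqref{eq:chain} and \eqref{eq:U}, $|u(x)|\le\theta^{-C}r(x)$. By \eqref{eq:scale}, it follows that $r\ge\theta^Cr(x)$ on the segment from $x$ to $Tx$. The factors of $r(x)$ thus cancel in the integral in \eqref{eq:du}, and $|\nabla u|\le\theta^{-C}$. Also $1+\partial_iu\ge\theta^C$ by \eqref{eq:jac}.

By \textbf{Lemma}~\ref{lem:factor}, each of the $2d$ maps is a composition of at most $C\log\frac1\theta$ blocks. Their composition $F$ commutes with integer translations and pushes $\bar q$ to $\nu$ on $\T$. Hence the wrapping of $F\#q$ is $\nu$.

\emph{Step 6: the block $F_1$.} Summing along the chain gives $\nu-\bar q=\dv\mathbf U$, where the periodic field $\mathbf U$ satisfies \eqref{eq:U}. For $\tau\in[0,1]$, the densities $\rho_\tau=(1-\tau)\bar q+\tau\nu$ solve the continuity equation with velocity $-\mathbf U/\rho_\tau$. By \eqref{eq:chain} and \eqref{eq:U}, this velocity is $L$-Lipschitz in $x$ with $L=\theta^{-C}$. Let $F_1$ be its flow at time $h=1/(3L)$. Then $F_1$ pushes $\bar q$ to $\rho_h$ on $\T$. By Gr\"onwall's inequality, $\mathrm{Lip}(F_1-\Id)\le e^{1/3}-1<\frac12$.
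\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $\theta=\min\{\theta_0,\delta/(4A)\}$. Take $\nu$ and $\zeta$ from \textbf{Lemma}~\ref{lem:surrogate}, and $F$ from \textbf{Lemma}~\ref{lem:transport}. The depth of $F$ is as claimed, and no kernel has been used to choose it.

Now let $K$ be $(s,A)$-regular and put $w_k=|k|^{2s}a_k$. Condition \eqref{eq:regular} says that $w_{k'}\le Aw_k$ when $|k'|\ge A|k|>0$. Fix a level $\tau>0$ for which $\{k:w_k>\tau\}$ is nonempty, and let $R\le\infty$ be the supremum of $|k|$ over this set. If $R$ is finite, it is attained.

Suppose $0<|k|\le\theta R$. Since $\theta\le1/A$, there is $k'$ with $w_{k'}>\tau$ and $|k'|\ge A|k|$. Hence $w_k>\tau/A$. By \textbf{Lemma}~\ref{lem:surrogate}(c),
\[\sum_{w_k>\tau}|k|^{-2s}|\hat\zeta(k)|^2\le\|\zeta\|_{s,R}^2\le\theta^2\|\mu\|_{s,\theta R}^2\le\theta^2\sum_{w_k>\tau/A}|k|^{-2s}|\hat\mu(k)|^2 .\]
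Integrating over $\tau$ gives $\|\zeta\|_K^2\le A\theta^2\|\mu\|_K^2$. Therefore
\[\MMD_K(F\#q,p)=\|\bar p-\nu\|_K\le\theta\|\mu\|_K+\|\zeta\|_K\le2\sqrt A\,\theta\,\MMD_K(q,p).\]
Since $4A\theta^2\le\delta$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of \textbf{Lemma} \ref{lem:lower}}
\begin{proof}
Every $F\in\F_N$ is a bijection with $2^{-N}|x-y|\le|Fx-Fy|\le(3/2)^N|x-y|$. So the density of $F\#q$ at $y$ is at most
\[2^{dN}q(F^{-1}y)\le C\,2^{dN}\big(1+(2/3)^N|y-F(0)|\big)^{-d-1}.\]
Summing over integer translates shows that the wrapped density $\rho$ is at most $D:=C\,3^{dN}$.

Let $m=\min\bar q$, and take a target on $[0,1)^d$ with $\bar p=\bar q+m(\sigma-1)$. Then $\|\bar p-\bar q\|_K=m\sqrt S$. Restrict the sum defining $\|\bar p-\rho\|_K$ to the frequencies $k\ne0$ with $\hat\sigma(k)\ne0$. The triangle inequality and Parseval's identity give
\[\|\bar p-\rho\|_K\ge m\sqrt S-\sqrt{a^*}\,\|\rho-\bar q\|_{L^2(\T)}\ge m\sqrt S-C\,3^{dN}\sqrt{a^*}.\]
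This proves the first bound.

For the second, let $p$ be the unit mass at $0$, and fix $k\ne0$ with $a_k>0$. The set of $x\in\T$ for which $k\cdot x$ is within $1/(4D)$ of an integer has volume $1/(2D)$. Its $\rho$-mass is thus at most $\frac12$. Outside this set, $1-\cos(2\pi k\cdot x)\ge1/(2D^2)$. Hence $|1-\hat\rho(k)|\ge1/(4D^2)$, and
\[\MMD_K(F\#q,p)^2\ge a_k/(16D^4).\]
The initial MMD to this target is a positive constant, so the claim follows.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:dichotomy}}\label{app:dichotomy}
\begin{proof}
\emph{Part (a).} Choose $\theta$ and $\nu$ as in the proof of \textbf{Theorem}~\ref{thm:upper} with $\delta=\frac14$. The block $F_1$ of \textbf{Lemma}~\ref{lem:transport} satisfies
\[\MMD_K(F_1\#q,p)\le(1-h)\|\mu\|_K+h\|\bar p-\nu\|_K\le(1-h/2)\|\mu\|_K,\]
and $h$ does not depend on $p$. So $\delta_N\le\delta_1<1$ for all $N\ge1$. \textbf{Theorem}~\ref{thm:upper} also gives $\delta_N\le2Ae^{-N/C}$. These two bounds imply $\delta_N\le e^{-c_2N}$. The lower bound follows from \textbf{Lemma}~\ref{lem:lower}.

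\emph{Part (b).} Suppose $\delta_N(K)<1$ for some $N$. We show that $K$ is regular. Constants may now depend on $K$ and $N$. Let $A$ be the constant for which $K$ is coarsely decreasing, and put $b_j=\sup_{|k|\ge2^j}a_k$ for $j\ge0$.

Let $\sigma$ be uniform on the grid $2^{-j}\Z^d/\Z^d$. Its Fourier transform is the indicator of $2^j\Z^d$. So \textbf{Lemma}~\ref{lem:lower} gives
\[\sum_{k\ne0}a_{2^jk}\le Cb_j\qquad\text{for all }j\ge0 .\]
Choose $n$ with $2^n\ge2A\sqrt d$. Each of the $2^{id}$ lattice points $k\in[2^i,2^{i+1})^d$ satisfies $b_{j+i+n}\le A\,a_{2^jk}$. Hence
\[\sum_{i\ge0}2^{id}b_{j+i+n}\le Cb_j .\]
This is a condition of the type studied by \citet{bari}, and it improves itself in the usual way. Put $T_j=\sum_{i\ge j}2^{id}b_i$. Since $b_j$ is nonincreasing, the last display gives
\[T_j\le C\,2^{jd}b_j=C\,(T_j-T_{j+1}).\]
Thus $T_{j+1}\le2^{-\eta}T_j$ for some $\eta>0$. It follows that
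\[b_i\le C\,2^{-(d+\eta)(i-j)}b_j\qquad\text{for }i\ge j .\]

Now let $k\ne0$ and $|k'|\ge2A|k|$. Choose $j$ and $i$ with $A|k|\le2^j<2A|k|$ and $2^i\le|k'|<2^{i+1}$. Then $i\ge j\ge0$, $a_{k'}\le b_i$ and $b_j\le Aa_k$. Therefore
\[a_{k'}\le C\,(|k|/|k'|)^{d+\eta}a_k .\]
This is \eqref{eq:regular} with $2s=d+\eta$ and a larger value of $A$.
\end{proof}

\subsection{Proof of \textbf{Theorem} \ref{thm:outside}}\label{app:outside}
\begin{proof}
\emph{Part (a).} Constants may depend on $K$. For $J\ge1$ and $0\le j\le J$, let $k^j=(3^j,3^{J-j},0,\dots,0)$. Consider the Riesz product
\[\sigma(x)=\prod_{j=0}^J\big(1+\cos(2\pi k^j\cdot x)\big).\]
The sums $\sum_j\varepsilon_jk^j$ with $\varepsilon_j\in\{-1,0,1\}$ are distinct. So $\sigma$ is a probability density and $\hat\sigma(k^j)=\frac12$. In the notation of \textbf{Lemma}~\ref{lem:lower}, this gives $S\ge cJ\,3^{-bJ}$.

Let $k=\sum_j\varepsilon_jk^j$ be nonzero, and let $j_-\le j_+$ be the smallest and largest indices with $\varepsilon_j\ne0$. Then $|k_1|\ge3^{j_+}/2$ and $|k_2|\ge3^{J-j_-}/2$. Hence $|k_1k_2|\ge3^J/4$, and $a^*\le C\,3^{-bJ}$. Letting $J\to\infty$ in \textbf{Lemma}~\ref{lem:lower} gives $\delta_N(K)=1$.

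\emph{Part (b).} Here $\MMD_K(p',p)=\|\widehat{p'}-\hat p\|_{L^2(\Lambda)}$. Let $\Lambda_c$ be the atomless part of $\Lambda$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Lambda_c)$. For $F\in\F_N$ and independent $X,X'\sim q$, put
\[g_F(\xi)=2|\widehat{F\#q}(\xi)|^2-1=2\,\mathbb E\cos\big(2\pi\xi\cdot(F(X)-F(X'))\big)-1 .\]
Since $\mathrm{Lip}(F)\le(3/2)^N$, these functions are uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem and dominated convergence, they form a totally bounded subset of $L^2(\Lambda_c)$. Fix a small $\varepsilon>0$ and an $\varepsilon$-net $g_1,\dots,g_n$ of this set.

Let $p_z$ be uniform on $\{0,z\}$. Then $2|\hat p_z(\xi)|^2-1=\cos(2\pi\xi\cdot z)=:c_z(\xi)$. Wiener's lemma states that, for a finite atomless signed measure, the mean square of its Fourier transform over $B(0,R)$ tends to $0$ as $R\to\infty$. Apply it to $\Lambda_c$ and to each $g_i\Lambda_c$. We find a point $z$ with
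\[|\langle c_{2z},1\rangle|\le\varepsilon\qquad\text{and}\qquad|\langle c_z,g_i\rangle|\le\varepsilon\quad\text{for all }i.\]
Since $c_z^2=(1+c_{2z})/2$, this gives $\|c_z-g_i\|^2\ge m/2-3\varepsilon$ for all $i$. Consequently, for every $F\in\F_N$,
\[4\,\MMD_K(F\#q,p_z)\ge\|c_z-g_F\|\ge\sqrt{m/2-3\varepsilon}-\varepsilon .\]
Taking $F=\Id$ shows that $\MMD_K(q,p_z)>0$. Also $\MMD_K(q,p_z)^2\le4\Lambda(\R^d)$. Dividing and letting $\varepsilon\to0$ gives $\delta_N(K)\ge m/(128\,\Lambda(\R^d))$.
\end{proof}

\end{document}
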